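\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Allocating Homogeneous Divisible Goods with Few Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents share $m$ homogeneous divisible goods, and that their values are additive across goods but non-linear in the amount of each good. For Lipschitz valuations and $\epsilon<1/(mn)$, Caragiannis, Gkatzelis, Psomas, and Schoepflin gave a bound of $O(mn/\epsilon^2)$ queries for finding an ex-ante envy-free lottery that is $\epsilon$-Pareto optimal among envy-free lotteries. They proved a deterministic lower bound of $\Omega(1/\epsilon)$ and asked whether the gap can be narrowed.

We show that, for $m\ge2$ and small $\epsilon$, even randomized algorithms need $\Omega(nm\log n/\epsilon)$ queries. We match this bound for valuations whose suitably scaled slopes are bounded by a constant. For arbitrary monotone right-continuous valuations we use $O(n^2m\log n/\epsilon)$ queries. Both algorithms are exactly envy-free and $\epsilon$-Pareto optimal among \emph{all} lotteries, and they run in polynomial time for fixed $n$. A third algorithm, also for arbitrary such valuations, runs in polynomial time for every $n$. It approximates any weighted welfare over envy-free lotteries within a factor $1+\epsilon$ using $O(n^2m\log n/\epsilon+n^3)$ queries, which is optimal for that task when $m\ge 3$ and $\epsilon$ is at most a small constant times $1/n$.
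\end{abstract}

\section{Introduction}
When energy, memory, or shares of a company are divided, an agent cares about the quantity she gets, and her value is rarely proportional to it. Caragiannis, Gkatzelis, Psomas, and Schoepflin~\cite{CGPS} proposed a model for such goods. Each agent has a non-decreasing valuation function for each good, and an algorithm learns about these functions through value and cut queries in the style of Robertson and Webb~\cite{RW}. Since the functions are not linear, lotteries can achieve utilities that no deterministic division can.

An equal split is envy-free (EF) and needs no queries, so the question is how many queries it takes to be efficient as well. The main theorem of~\cite{CGPS} concerns $C$-Lipschitz valuations with total value $1$ and $\epsilon<1/(mn)$. It gives a polynomial-time algorithm that asks $O(Cmn/\epsilon^2)$ queries and returns an ex-ante EF lottery that is $\epsilon$-Pareto optimal among EF lotteries. The accompanying lower bound is $\Omega(1/\epsilon)$, for deterministic algorithms with two agents and two goods. That paper asks whether $o(mn/\epsilon^2)$ queries suffice, whether the Lipschitz assumption can be dropped, and whether efficiency can be measured against all lotteries. In terms of queries, we answer all three questions affirmatively.

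\subsection{Results and Techniques}
Table~\ref{tab} lists our bounds. The regularity parameter $\kappa$, defined in Section~\ref{sec:prelim}, is a scale-free bound on slopes. It equals $1$ for concave valuations and is at most $Cm$ in the setting of~\cite{CGPS}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
Valuations & Fairness & Efficiency & Upper bound & Lower bound & Poly.\ time\\
\midrule
$\kappa$-regular & EF & Pareto & $O(\kappa nm\log n/\epsilon)$ & $\Omega(nm\log n/\epsilon)$ & fixed $n$\\
arbitrary & EF & Pareto & $O(n^2m\log n/\epsilon)$ & $\Omega(nm\log n/\epsilon)$ & fixed $n$\\
arbitrary & nearly EF & welfare & $O(nm\log n/\epsilon)$ & $\Omega(nm\log n/\epsilon)$ & all $n$\\
arbitrary & EF & welfare & $O(n^2m\log n/\epsilon+n^3)$ & $\Omega(n^2m\log n/\epsilon)$ & all $n$\\
\bottomrule
\end{tabular}
\caption{``Pareto'' means $\epsilon$-Pareto optimal among all lotteries. ``Welfare'' means within a factor $1+\epsilon$ of the best EF lottery for given weights, which implies $\epsilon$-Pareto optimality among EF lotteries. The lower bounds assume $m\ge2$ and $\epsilon\le\epsilon_0$ for an absolute constant $\epsilon_0$. The first also assumes $\kappa\ge2$, and the last assumes $m\ge3$ and $\epsilon\le\epsilon_0/n$.}
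\label{tab}
\end{table}

In Section~\ref{sec:lower}, we prove the $\Omega(nm\log n/\epsilon)$ lower bound. It holds for randomized algorithms and for the weaker benchmark of~\cite{CGPS}. We hide small bumps in linear valuations at $\log n$ different scales. An algorithm that misses most of them is dominated by an EF lottery in which agents choose from a common menu.

In Section~\ref{sec:upper}, we give the algorithms. For constant $\kappa$, they match the lower bound in all of $n$, $m$, and $\epsilon$. For arbitrary valuations and any fixed $n$, they show that the query complexity is $\Theta(m/\epsilon)$ when $m\ge2$ and $\epsilon\le\epsilon_0$. Throughout the range covered by~\cite{CGPS}, the first row of the table saves a factor $\Omega(n/\log n)$ or more, and the saving grows linearly in $1/\epsilon$. To obtain polynomial time for every $n$, we solve a linear program that tolerates a little envy, reduce the number of distinct pieces in its solution, and then remove the envy exactly.

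In Section~\ref{sec:more}, we show that the additional factor $n$ spent on removing envy is necessary for weighted welfare.

Two limitations should be stated. For exact envy-freeness and Pareto optimality, a gap of $\min\{\kappa,n\}$ remains between our bounds. Also, our exactly EF polynomial-time algorithm improves on $mn/\epsilon^2$ when $\epsilon=o(1/(n\log n))$, but in the remaining part of the range $\epsilon<1/(mn)$ its bound can be larger by a factor of up to $O(\log n)$. Theorem~\ref{thm:welfarelower} shows that this cannot be avoided by an algorithm that handles all welfare weights.

\subsection{Related Work}
\paragraph{Homogeneous goods.}
We know of no improvement on the query bounds of~\cite{CGPS}. Aziz, He, Lu, and Zhou~\cite{AHLZ} study deterministic allocations in this model, with a focus on maximin shares and computational hardness. Our lower bounds take two ingredients from~\cite{CGPS}: the shape of a bump, and a linear good that serves as currency.

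\paragraph{Efficient envy-free allocations.}
Cohler, Lai, Parkes, and Procaccia~\cite{CLPP} maximize welfare over EF divisions of a cake, and discretization by cut queries is standard in cake cutting (see~\cite{BN}). Cole and Tao~\cite{CT} prove that EF and Pareto optimal lotteries exist over finite sets of allocations that are closed under swaps. Caragiannis, Hansen, and Rathi~\cite{CHR} compute them for constantly many agents by enumerating welfare weights. Section~\ref{sec:common} uses both of these results' ideas, and what it adds is the discretization.

\paragraph{Removing envy and rounding.}
Our repair step is a multiplicative, money-free version of the matching and longest-path method for subsidies~\cite{HS,BDNSV}; see~\cite{CFPS} for a related transformation in mechanism design. Approximate separation for configuration programs and grouping pieces by size go back to Karmarkar and Karp~\cite{KK}; see also~\cite{Jansen}. Lemma~\ref{lem:pack} uses sorted rounding in the manner of Shmoys and Tardos~\cite{ST}, and Section~\ref{sec:more} uses quadratic screening valuations in the manner of Mussa and Rosen~\cite{MR}.

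\section{Preliminaries}\label{sec:prelim}
There are $n\ge2$ agents and $m$ goods. An \emph{outcome} $x$ gives agent $i$ an amount $x_{ik}\ge0$ of good $k$, with $\sum_i x_{ik}\le1$. Her value for this amount is $f_{ik}(x_{ik})$, where $f_{ik}$ is non-decreasing and right-continuous and $f_{ik}(0)=0$. ``Arbitrary valuations'' means that nothing more is assumed, except that $V_i=\sum_k f_{ik}(1)>0$.

A \emph{lottery} $L$ is a finitely supported distribution over outcomes. We write
\[
u_i(L_j)=\E_{x\sim L}\sum_k f_{ik}(x_{jk}),\qquad u_i(L)=u_i(L_i).
\]
These values depend only on the marginals of the $x_{jk}$, so a lottery can be specified one good at a time. Driving all random choices by one uniform random number keeps the support of polynomial size. The \emph{uniform lottery} gives everything to a uniformly random agent.

A lottery is \emph{EF} if $u_i(L_j)\le u_i(L)$ for all $i,j$, and \emph{$\epsilon$-nearly EF} if $u_i(L_j)\le(1+\epsilon)u_i(L)+\epsilon V_i/n$ for all $i,j$. It is \emph{$\epsilon$-Pareto optimal} with respect to a class of lotteries if no $L'$ in the class has $u_i(L')\ge(1+\epsilon)u_i(L)$ for all $i$, with some inequality strict.

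For nonzero weights $w\ge0$, let $W_w(L)=\sum_i w_iu_i(L)$. If $W_w(L')<(1+\epsilon)W_w(L)$ for all $L'$ in a class, then $L$ is $\epsilon$-Pareto optimal with respect to that class. When this inequality holds for all EF lotteries $L'$, we call $L$ \emph{$(w,\epsilon)$-optimal}. Throughout, $0<\epsilon\le1$.

A value query returns $f_{ik}(z)$ for a given $z$. A cut query returns the least $z$ with $f_{ik}(z)\ge v$ for a given $v$, if there is one. Algorithms output an explicit lottery, and we count queries in the worst case. A randomized algorithm must succeed with probability at least $1/2$ on every instance. Statements about running time assume that the inputs and query answers are rational, and are polynomial in their encoding length, the instance size, and $1/\epsilon$.

For $\kappa\ge1$, the valuations are \emph{$\kappa$-regular} if, for all $i,k$ and $0\le y<x\le1$,
\begin{equation}\label{eq:regular}
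f_{ik}(x)-f_{ik}(y)\le\kappa\,(x-y)\max\{f_{ik}(x)/x,\ f_{ik}(1),\ V_i/m\}.
\end{equation}
Concave functions are $1$-regular, and polynomials of degree $d$ with nonnegative coefficients are $d$-regular. If $V_i=1$ for all $i$, then $C$-Lipschitz functions are $Cm$-regular.

\section{Moving Beyond Uniform Grids}\label{sec:grid}
Pareto optimality is a multiplicative notion, and the natural share of an agent is $1/n$. A grid should therefore be uniform below $1/n$ and geometric above it. For $0<\delta\le1$, let
\[
g_t=\min\{1,\ ((1+\delta)^t-1)/n\},\qquad t=0,1,\dots,T(\delta),
\]
where $T(\delta)=O(\log n/\delta)$ is the first index with $g_t=1$. We call this the \emph{$\delta$-grid}. It satisfies
\begin{equation}\label{eq:grid}
g_{t+1}\le(1+\delta)g_t+\delta/n.
\end{equation}
We will apply it to amounts, to values, and to probabilities.

To apply it to values, ask for $f_{ik}(1)$ and then make a cut query at each level $g_tf_{ik}(1)$. We call the answers the \emph{cut points} of $f_{ik}$. Let $\hat f_{ik}(x)$ be the highest level whose cut point is at most $x$. By~\eqref{eq:grid},
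\begin{equation}\label{eq:estimate}
\hat f_{ik}(x)\le f_{ik}(x)\le(1+\delta)\hat f_{ik}(x)+\delta f_{ik}(1)/n.
\end{equation}
All these estimates together cost $O(nm\log n/\delta)$ queries. Rounding $x$ down to a cut point of $f_{ik}$ does not change $\hat f_{ik}(x)$. We write $\hat u_i$ for utilities computed from the estimates.

\section{Query Complexity}\label{sec:lower}
We first show that a grid of this size is needed, even when a little envy is allowed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ such that the following holds for all $n,m\ge2$ and $\epsilon\le\epsilon_0$. Any randomized algorithm that finds an $\epsilon$-nearly EF lottery that is $\epsilon$-Pareto optimal with respect to EF lotteries makes $\Omega(nm\log n/\epsilon)$ queries. This holds even for valuations that are $2$-regular, have $V_i=1$, and are $1$-Lipschitz.
\end{theorem}

The idea is as follows. With few queries, an algorithm collects little value from hidden bumps. It may still favor a few agents whose bumps it found, so the dominating lottery has to improve on their bundles too. We offer every agent a slightly enlarged copy of any bundle of the algorithm, or a slightly smaller bundle that uses her own bumps. Enough agents take the smaller bundle to pay for everyone else.

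\paragraph{The instances.}
Fix an integer $M\ge1$ and $0<\delta\le1/30$. There are $M$ \emph{ordinary} goods with base valuation $f(x)=x$, and one \emph{money} good that everyone values at $2Mx$. Even-numbered agents are \emph{active} and the others are \emph{passive}. There are $N\ge n/3$ active agents and at least $n/2$ passive ones.

The \emph{peaks} are those numbers $z_s=(1+3\delta)^s/(8n)$, $s=0,1,\dots$, that are at most $1/8$. There are $S\ge\ln n/(3\delta)$ of them. The \emph{sites} $I_s=[(1-\delta)z_s,(1+\delta)z_s]$ are disjoint subsets of $(0,1/2)$.

A \emph{candidate} is a triple $c=(i,k,s)$ of an active agent, an ordinary good, and a site. There are $D=NMS$ candidates. The \emph{size} of $c$ is
\[
r_c=\min\{z_s,\,4M/n\}\in[1/(8n),\,1/8].
\]
A \emph{bump} at $c$ adds $\max\{0,\delta z_s-|x-z_s|\}$ to $f_{ik}(x)$. This term is at most $\delta x$, and the resulting function has slopes in $\{0,1,2\}$. A set $B$ of bumps is \emph{admissible} if
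\begin{itemize}
\item[(i)] each pair $(i,k)$ has at most one bump;
\item[(ii)] the bumps on each good have total size at most $1/4$;
\item[(iii)] the bumps of each agent $i$ have total size $R_i\le8M/n$.
\end{itemize}
We draw an admissible set $B$ with probability proportional to $\prod_{c\in B}p_c$, where
\[
p_c=\frac{10M}{Dr_c}\le\frac{240}{S}.
\]
Every instance is $2$-regular and has $V_i=3M$. Dividing all values by $3M$ makes it $1$-Lipschitz.

For a lottery $L$, write $u_i(L_j)=a_j+b_{ij}$. Here $a_j$ is the \emph{linear value} of bundle $j$, meaning its value without bumps, and $b_{ij}\in[0,\delta a_j]$ is the \emph{bonus} from the bumps of $i$. Note that $\sum_ja_j\le3M$. Call $L$ \emph{balanced} if $a_j\le3.5M/n$ for all $j$. By Markov's inequality, a balanced lottery satisfies
\begin{equation}\label{eq:balanced}
\Pr_L[x_{jk}\in I_s]\le r_c/z_s\qquad\text{for all agents $j$ and candidates $c=(i,k,s)$.}
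\end{equation}
Finally, set
\[
\bar a=\frac{3M}{n},\quad \Delta=\frac{\delta M}{n},\quad \beta_i=\frac{\delta R_i}{4}\le2\Delta,\quad \sigma=\frac1{5120},\quad \tau=\sigma^3,\quad c_0=\frac{\tau}{6000},\quad\epsilon_0=\tau c_0,
\]
and call agent $i$ \emph{rich} if $\beta_i\ge4\sigma\Delta$, that is, if $R_i\ge M/(320n)$.

\begin{lemma}\label{lem:hide}
Let $\delta\le c_0$, and let a deterministic algorithm make at most $q\le c_0nM\ln n/\delta$ queries. With probability at least $3/4$, both of the following hold: at least $2\sigma n$ agents are rich, and if the output is balanced then $\sum_ib_{ii}\le\tau n\Delta$.
\end{lemma}
\begin{proof}
Let $R=\sum_iR_i$. Call $c$ \emph{addable} if $c\notin B$ and $B\cup\{c\}$ is admissible. Subsets of admissible sets are admissible, so $\Pr[c\in B]=p_c\Pr[c\text{ is addable}]$. Together with (ii), this gives
\[
M/4\ge\E R=10M\cdot\E[\text{fraction of candidates that are addable}].
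\]
Suppose that $R<M/160$. Then fewer than $nM/20\le3NM/20$ pairs $(i,k)$ have a bump, fewer than $M/20$ goods have total size above $1/8$, and fewer than $3N/640$ agents have $R_i>4M/n$. Every candidate that avoids these pairs, goods, and agents is addable, and more than half of the candidates do. Hence $\Pr[R<M/160]\le1/20$. If $R\ge M/160$, the rich agents contribute at least $M/320$ to $R$. By (iii), there are then at least $n/2560=2\sigma n$ of them.

A valuation for an ordinary good maps each site onto itself and is the identity elsewhere. So the answer to a value or cut query depends on at most one candidate, and we reveal to the algorithm whether that candidate is in $B$. Conditioned on everything revealed so far, an unrevealed $c$ is in $B$ with probability at most $p_c$. Indeed, deleting $c$ is an injection that preserves the conditioning and divides the weight by $p_c$. The revealed bumps therefore have expected total size at most $10Mq/D$.

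In a balanced output, a revealed bump $c$ contributes at most $\delta r_c$ to $\sum_ib_{ii}$, by~\eqref{eq:balanced}. The output is determined by what was revealed. Given this information, the unrevealed bumps contribute in expectation at most
\[
\frac{240}{S}\sum_{(i,k,s)}\delta z_s\Pr_L[x_{ik}\in I_s]\le\frac{240}{S}\cdot\frac{\delta M}{1-\delta}\le\frac{250\,\delta M}{S}.
\]
Since $D\ge nM\ln n/(9\delta)$ and $S\ge \ln 2/(3c_0)$, we obtain
\[
\E\Big[\mathbf 1_{\text{balanced}}\sum_ib_{ii}\Big]\le\delta M\Big(\frac{10q}{D}+\frac{250}{S}\Big)\le1200c_0\,\delta M=\frac{\tau n\Delta}{5}.
\]
By Markov's inequality, the second claim fails with probability at most $1/5$.
\end{proof}

A \emph{request} of agent $i$ specifies, for each of her bumps $c=(i,k,s)$, a finitely supported measure on $I_s$ of mass at most $r_c/z_s$. The measure says which amounts of good $k$ she wants, and with what probabilities. Her \emph{standard request} puts mass $r_c/(4z_s)$ on $z_s$. It has expected total amount $R_i/4\le2M/n$ and gives her bonus $\beta_i$. The bonus that she would get from the standard request of another agent is at most $\beta_i$.

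\begin{lemma}\label{lem:pack}
Suppose that each agent $i$ has a request and a target $t_i$ that is at least $2M/n$ and at least her expected requested amount. If $\sum_it_i\le3M$, there is a lottery in which each bundle $i$ has linear value $t_i$, and the amounts of ordinary goods that fall in sites are distributed exactly as requested.
\end{lemma}
\begin{proof}
Fix an ordinary good and sort its bumps by decreasing peak. Assign them consecutive half-open intervals of $[0,\infty)$ whose lengths are the requested masses. Draw $U$ uniformly from $[0,1)$, and serve the bumps whose intervals meet $U+\mathbb Z$, drawing each amount from the normalized request. All lengths are at most $1$, so every request is served with the right probability. By (i), no agent is served twice.

Let $z(y)$ be the peak of the bump at position $y$, or $0$ if there is none. This function is non-increasing, so (ii) gives $\sum_{l\ge0}z(U+l)\le z(0)+\int z\le3/8$. The served amounts thus total at most $(1+\delta)3/8\le1/2$. Give the rest of the good, which lies outside all sites, to a uniformly random passive agent.

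Over all ordinary goods, a passive agent receives at most $2M/n$ in expectation, so nobody exceeds her target. The shortfalls sum to $\sum_it_i-M\le2M$, and the money good covers them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M=m-1$ and $\delta=\epsilon/\tau\le c_0$. By Yao's principle, it suffices to show that a deterministic algorithm fails whenever both conclusions of Lemma~\ref{lem:hide} hold. So assume that they hold and that the output $L$ is $\epsilon$-nearly EF.

Some agent $i$ has $a_i\le\bar a$. Her envy constraints give $a_j\le(1+\epsilon)(1+\delta)\bar a+\epsilon\bar a\le3.5M/n$ for all $j$. Hence $L$ is balanced and $\sum_ib_{ii}\le\tau n\Delta$. All utilities are at most $4M/n$, so $\epsilon u_i(L)\le4\tau\Delta$ and $u_i(L_j)\le u_i(L)+7\tau\Delta$ for all $i,j$. Averaging the latter over $i$ yields
\begin{equation}\label{eq:caps}
a_j\le\bar a+8\tau\Delta,\qquad\text{and hence}\qquad u_i(L_j)\le\bar a+b_{ii}+15\tau\Delta.
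\end{equation}

Let each agent $i$ choose her favorite among the following $n+1$ options.
\begin{itemize}
\item \emph{Copy $j$.} Her target is $a_j+5\tau\Delta$. For each of her bumps $(i,k,s)$, she requests the restriction to $I_s$ of the distribution of $x_{jk}$ under $L$. This is a valid request by~\eqref{eq:balanced}. The option is worth $u_i(L_j)+5\tau\Delta$ to her.
\item \emph{Discount.} Her target is $\bar a-\sigma\Delta$, and she makes her standard request. The option is worth $\bar a-\sigma\Delta+\beta_i$ to her.
\end{itemize}
In each option the target covers the requested amount. A chosen option is worth at least $\bar a-\sigma\Delta$ and at most $1+\delta$ times its target, so its target is at least $2M/n$.

At most $\tau n/\sigma\le\sigma n$ agents have $b_{ii}>\sigma\Delta$. Thus at least $\sigma n$ rich agents have $b_{ii}\le\sigma\Delta$. To such an agent the discount is worth at least $\bar a+3\sigma\Delta$, while by~\eqref{eq:caps} any copy is worth at most $\bar a+(\sigma+20\tau)\Delta$. All these agents take the discount, so the targets sum to at most
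\[
n\bar a+13\tau n\Delta-\sigma^2n\Delta\le3M.
\]

Lemma~\ref{lem:pack} now gives a lottery $L'$ that implements the choices. Agent $i$ values the bundle of any other agent at no more than her own version of the option that this agent chose. Hence $L'$ is EF. She could have copied her own bundle, so $u_i(L')\ge u_i(L)+5\tau\Delta>(1+\epsilon)u_i(L)$. Therefore $L$ is not $\epsilon$-Pareto optimal with respect to EF lotteries.
\end{proof}

\section{Approximately Optimal EF Lotteries}\label{sec:upper}
In this section we rescale each agent's values so that $V_i=1$, adjusting the weights accordingly.

One difficulty shapes both algorithms. Rounding an EF lottery to a grid can create envy. So a lottery that is best among EF lotteries on the grid is not automatically close to best among all EF lotteries. The argument in~\cite{CGPS} does not address this point, and we do not rely on it. Our first algorithm avoids the difficulty by competing with all lotteries, and our second one repairs the envy.

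\subsection{A first approach: Common grids}\label{sec:common}
We use the following theorem of Cole and Tao~\cite[Theorem~3.1]{CT}. Consider a finite set of allocations of indivisible items that is closed under exchanging the bundles of two agents, and arbitrary utilities for bundles. Then some lottery over this set is EF and Pareto optimal among all lotteries over the set.

\begin{theorem}\label{thm:pareto}
An EF lottery that is $\epsilon$-Pareto optimal with respect to all lotteries can be found deterministically with
\begin{itemize}
\item[(a)] $O(\kappa nm\log n/\epsilon)$ non-adaptive value queries, for $\kappa$-regular valuations with $\kappa$ known;
\item[(b)] $O(n^2m\log n/\epsilon)$ queries, for arbitrary valuations.
\end{itemize}
For fixed $n$, the running time is polynomial (in case (a), also in $\kappa$).
\end{theorem}
\begin{proof}
We choose a finite set of amounts $X_k\supseteq\{0,1\}$ for each good, and ask every agent for her value at every point of $X_k$. Let $\OPT_w$ be the supremum of $W_w$ over all lotteries, and let $\OPT^X_w$ be its maximum over lotteries that use only these amounts. We first ensure that
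\begin{equation}\label{eq:dense}
\OPT^X_w\ge(1-\epsilon/4)\OPT_w\qquad\text{for all }w\ge0.
\end{equation}

For (a), let $X_k$ be the $\delta$-grid with $\delta=\epsilon/(24\kappa)$. Given an outcome $x$, round each $(1-2\delta)x_{ik}$ up to the grid. By~\eqref{eq:grid}, the new amounts of each good sum to at most $(1+\delta)(1-2\delta)+\delta\le1$. By~\eqref{eq:regular}, the loss in welfare is at most
\[
2\delta\kappa\sum_{i,k}w_i\big(f_{ik}(x_{ik})+x_{ik}f_{ik}(1)+x_{ik}/m\big).
\]
Each of the three sums is at most $\OPT_w$. The first is the welfare of $x$. The second is the welfare of giving all of good $k$ to agent $i$ with probability $x_{ik}$. The third is at most $\max_iw_i$. This proves~\eqref{eq:dense}.

For (b), take $\delta=\epsilon/8$, and let $X_k$ consist of $1$ and the cut points of all agents for good $k$. Rounding down and applying~\eqref{eq:estimate} gives $\OPT_w\le(1+\delta)\OPT_w^X+\delta\|w\|_1/n$. The uniform lottery shows that $\OPT_w^X\ge\|w\|_1/n$, and~\eqref{eq:dense} follows. In both cases the number of queries is as claimed.

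The outcomes with amounts in the sets $X_k$ form a finite set that is closed under exchanging bundles. Viewing the pieces as labeled items, we obtain from the theorem of Cole and Tao an EF lottery $L^*$ that is Pareto optimal over this set. By convexity, $W_w(L^*)=\OPT_w^X$ for some $w\ge0$ with $\max_iw_i=1$. Round $w$ down to multiples of $1/\lceil8n/\epsilon\rceil$, and call the result $w'$. This lowers the welfare of any lottery by at most $\epsilon/8$, and $\OPT^X_{w'}\ge1$. Hence $W_{w'}(L^*)\ge(1-\epsilon/8)\OPT^X_{w'}$.

The algorithm enumerates the rounded weight vectors $w'$ with largest entry $1$. For each, it solves a linear program to look for an EF lottery $L$ over the sets $X_k$ with $W_{w'}(L)\ge(1-\epsilon/8)\OPT^X_{w'}$. The program has at most $|X_k|^n$ variables for good $k$. We have shown that some $w'$ succeeds. By~\eqref{eq:dense}, the lottery found satisfies $(1+\epsilon)W_{w'}(L)\ge(1+\epsilon)(1-3\epsilon/8)\OPT_{w'}>\OPT_{w'}$.
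\end{proof}

\subsection{Polynomial time: Relax, sparsify, and repair}\label{sec:poly}
Enumerating weights takes time exponential in $n$. We now fix the weights, use only each agent's own cut points, and relax the envy constraints.

Compute the estimates of Section~\ref{sec:grid} with parameter $\delta$. A \emph{configuration} for good $k$ is a vector $c=(c_1,\dots,c_n)$ with $\sum_jc_j\le1$ in which each $c_j$ is a cut point of $f_{jk}$. A variable $p_{kc}\ge0$ gives the probability of $c$, and with the remaining probability the good is not allocated. Thus $\hat u_i(L_j)=\sum_{k,c}p_{kc}\hat f_{ik}(c_j)$. Consider the program
\begin{align}
\text{maximize}\quad&\textstyle\widehat W(L)=\sum_iw_i\hat u_i(L_i)\notag\\
\text{subject to}\quad&\textstyle\sum_cp_{kc}\le1&&\text{for all }k,\notag\\
&\hat u_i(L_j)-(1+\delta)\hat u_i(L_i)\le\delta/n&&\text{for all }i\ne j.\label{eq:lp}
\end{align}
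By~\eqref{eq:estimate}, any lottery that satisfies~\eqref{eq:lp} also satisfies
\begin{equation}\label{eq:near}
u_i(L_j)+1/n\le(1+\delta)^2\big(u_i(L_i)+1/n\big)\qquad\text{for all }i,j.
\end{equation}

\begin{lemma}\label{lem:lp}
In polynomial time we can find a feasible solution $L$ such that $W_w(L^*)\le e^{4\delta}\,\widehat W(L)$ for every EF lottery $L^*$.
\end{lemma}
\begin{proof}
Let $Z$ be the optimum of the program. Given an EF lottery $L^*$, round each agent's amounts down to her own cut points, and call the result $L^\circ$. By~\eqref{eq:estimate},
\[
\hat u_i(L^\circ_j)\le u_i(L_j^*)\le u_i(L_i^*)\le(1+\delta)\hat u_i(L^\circ_i)+\delta/n,
\]
so $L^\circ$ is feasible. Rounding the uniform lottery shows that $Z\ge\|w\|_1/n$. Hence $W_w(L^*)\le(1+\delta)Z+\delta\|w\|_1/n\le(1+2\delta)Z$. It remains to find a solution of value at least $Z/(1+\delta)^2$.

The dual minimizes $\sum_ky_k+(\delta/n)\sum_{i\ne j}\lambda_{ij}$ over $y,\lambda\ge0$, subject to $y_k\ge\sum_j\phi_{jk}(c_j)$ for all $k$ and $c$, where
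\[
\phi_{jk}=\Big(w_j+(1+\delta)\sum_{l\ne j}\lambda_{jl}\Big)\hat f_{jk}-\sum_{i\ne j}\lambda_{ij}\hat f_{ik}.
\]
Maximizing $\sum_j\phi_{jk}(c_j)$ over configurations is a multiple-choice knapsack problem. Since $\phi_{jk}(0)=0$, choices with negative profit can be deleted. A configuration within a factor $1+\delta$ of the maximum can then be found in time polynomial in the input size and $1/\delta$~\cite{Lawler}.

For a guess $\theta$, run the ellipsoid method~\cite{GLS} on the dual with the extra constraint that the objective is at most $\theta$. To separate, test the explicit constraints and the $m$ configurations returned by the knapsack algorithm. If a point $(y,\lambda)$ passes these tests, then $((1+\delta)y,\lambda)$ is dual feasible, so $Z\le(1+\delta)\theta$. Thus, if $\theta<Z/(1+\delta)$, no point passes, and the method ends with polynomially many constraints that certify infeasibility. By duality, the primal restricted to the corresponding configurations has value above $\theta$, and we can solve it directly.

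Try $\theta=\|w\|_1(1+\delta)^{-s}$ for $s=1,\dots,T(\delta)+1$, and keep the best solution. Since $\|w\|_1/n\le Z\le\|w\|_1$, one of the guesses lies in $[Z/(1+\delta)^2,Z/(1+\delta))$.
\end{proof}

To remove envy exactly, we need each agent's exact value for each piece in the lottery. The next lemma limits the number of pieces.

\begin{lemma}\label{lem:sparse}
Given a lottery $L$ and $0<\eta\le1$, we can compute in time polynomial in the input and $1/\eta$, without further queries, a lottery $L'$ with $\hat u_i(L'_j)=\hat u_i(L_j)/(1+2\eta)$ for all $i,j$. In $L'$, each agent has at most $mT(\eta)+n$ pairs $(k,x)$ with $x>0$ such that she gets amount $x$ of good $k$ with positive probability.
\end{lemma}
\begin{proof}
Fix an agent $j$, and let $\mu_k$ be the distribution of $x_{jk}$. Lay out the mass of $\mu_k$ along $[0,1]$ in decreasing order of amount, and cut it into $T(\eta)$ blocks at the points of the $\eta$-grid. Consider all ways of redistributing the mass of each block among the amounts that occur in that block, for all goods at once, while preserving the $n$ numbers $\hat u_i(L_j)$. They form a nonempty polytope defined by nonnegativity and $mT(\eta)+n$ equations. A vertex of it gives distributions $\mu'_k$ with at most $mT(\eta)+n$ atoms in total.

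Let $0<x\le 1$ and $s=\mu_k([x,1])$. Amounts of at least $x$ occur only in blocks that begin before $s$, so~\eqref{eq:grid} gives
\[
\mu'_k([x,1])\le(1+\eta)s+\eta/n.
\]
Let $L^+$ run $L$ with probability $(1+\eta)/(1+2\eta)$ and the uniform lottery otherwise. Then $\Pr_{L^+}[x_{jk}\ge x]\ge\mu'_k([x,1])/(1+2\eta)$. So $x_{jk}$ under $L^+$ stochastically dominates a variable that follows $\mu'_k$ with probability $1/(1+2\eta)$ and is zero otherwise. Reduce $x_{jk}$ to this variable by the monotone coupling, for every $j$ and $k$. Reducing amounts keeps every outcome feasible.
\end{proof}

\begin{lemma}\label{lem:repair}
Suppose that the numbers $A_{ij}=u_i(L_j)+1/n$ are known and that $A_{ij}\le\rho A_{ii}$ for all $i,j$. In polynomial time we can compute an EF lottery $L'$ with $u_i(L')\ge\rho^{-2n}u_i(L)$ for all $i$.
\end{lemma}
\begin{proof}
Let $\pi$ be a permutation that maximizes $\prod_iA_{i\pi(i)}$. Form a complete digraph on the bundles, in which the arc from $\pi(i)$ to $j$ has gain $A_{ij}/A_{i\pi(i)}$. By the choice of $\pi$, the product of the gains around any cycle is at most $1$. Let $\lambda_j\ge1$ be the largest product along a possibly empty path starting at $j$. Then
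\begin{equation}\label{eq:potential}
\lambda_{\pi(i)}A_{i\pi(i)}\ge\lambda_jA_{ij}\qquad\text{for all }i,j.
\end{equation}
For any set $Q$ of agents,
\[
\prod_{i\in Q}A_{i\pi(i)}\ge\frac{\prod_iA_{ii}}{\prod_{i\notin Q}A_{i\pi(i)}}\ge\rho^{|Q|-n}\prod_{i\in Q}A_{ii}.
\]
The arcs of a simple path leave bundles $\pi(i)$ for distinct agents $i$, who form such a set $Q$. The numerators of their gains multiply to at most $\rho^{|Q|}\prod_{i\in Q}A_{ii}$. Hence $\lambda_j\le\Lambda:=\rho^n$.

We define new bundles as follows. With probability $\Lambda/(2\Lambda-1)$, run $L$, keep each bundle $j$ with probability $\lambda_j/\Lambda$, and empty it otherwise. For each $j$, with probability $(\lambda_j-1)/(n(2\Lambda-1))$, put all goods in bundle $j$. These events have total probability at most $1$, and in the remaining case nothing is allocated. Agent $i$ values the new bundle $j$ at
\[
\frac{\lambda_ju_i(L_j)+(\lambda_j-1)/n}{2\Lambda-1}=\frac{\lambda_jA_{ij}-1/n}{2\Lambda-1}.
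\]
Give her bundle $\pi(i)$. By~\eqref{eq:potential}, this is her favorite bundle. She values it at least as much as the new bundle $i$, which is worth at least $u_i(L)/(2\Lambda-1)\ge u_i(L)/\Lambda^2$.
\end{proof}

\begin{theorem}\label{thm:poly}
For arbitrary valuations and any nonzero weights $w\ge0$, a deterministic polynomial-time algorithm finds a $(w,\epsilon)$-optimal lottery that is
\begin{itemize}
\item[(a)] $\epsilon$-nearly EF, using $O(nm\log n/\epsilon)$ queries;
\item[(b)] EF, using $O(n^2m\log n/\epsilon+n^3)$ queries.
\end{itemize}
In both cases the lottery is $\epsilon$-Pareto optimal with respect to EF lotteries.
\end{theorem}
\begin{proof}
For (a), apply Lemma~\ref{lem:lp} with $\delta=\epsilon/8$. The result is $\epsilon$-nearly EF by~\eqref{eq:near}. It is $(w,\epsilon)$-optimal because $W_w\ge\widehat W>0$ and $e^{\epsilon/2}<1+\epsilon$.

For (b), apply Lemma~\ref{lem:lp} with $\delta=\epsilon/(24n)$, and then Lemma~\ref{lem:sparse} with $\eta=\epsilon/8$. Scaling all estimated utilities down by a common factor preserves~\eqref{eq:lp}, so~\eqref{eq:near} still holds. Ask every agent for her value of every piece that remains, and apply Lemma~\ref{lem:repair} with $\rho=(1+\delta)^2$. The result is EF, and its welfare is within a factor
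\[
e^{4\delta}(1+2\eta)(1+\delta)^{4n}\le e^{6n\delta+2\eta}=e^{\epsilon/2}<1+\epsilon
\]
of that of any EF lottery. The number of queries is $O(nmT(\delta))+n^2(mT(\eta)+n)$, as claimed.
\end{proof}

\section{Additional Observations and Future Work}\label{sec:more}
Theorem~\ref{thm:lower} shows that part (a) of Theorem~\ref{thm:poly} is optimal. Part (b) pays an extra factor $n$ because errors can accumulate along a chain of envy constraints. We now show that this really happens. Note that the term $n^3$ is of lower order when $\epsilon\le1/n$.

\begin{theorem}\label{thm:welfarelower}
Let $n\ge2$, $m\ge3$, $\epsilon\le\epsilon_0/n$, and $w=(0,\dots,0,1)$. Any randomized algorithm that finds a $(w,\epsilon)$-optimal EF lottery makes $\Omega(n^2m\log n/\epsilon)$ queries, even for $2$-regular valuations.
\end{theorem}
\begin{proof}
Use the instances of Section~\ref{sec:lower} with $M=m-2$ and $\delta=\epsilon/(\tau n)\le c_0/n^2$. Add one good, for which agent $i$ has the known concave valuation
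\[
v_i(x)=\mu\big((2+i/n)y-y^2/2\big),\qquad y=\min\{nx,2\},\quad\mu=\frac{M}{10n}.
\]
This function is non-decreasing and at most $4\mu$. Let $x_j$ be the amount of the new good in bundle $j$. The quantities $a_j$ and $b_{ij}$ still refer to the other goods, so $u_i(L_j)=a_j+b_{ij}+\E v_i(x_j)$. As before, it suffices to show that the algorithm fails when both conclusions of Lemma~\ref{lem:hide} hold.

\emph{The algorithm's lottery.} Suppose that the output $L$ is EF. The constraints of an agent with $a_i\le\bar a$ give $a_j\le(1+\delta)\bar a+4\mu\le3.5M/n$ for all $j$. So $L$ is balanced, $\sum_ib_{ii}\le\tau\delta M$, and $u_n(L)\le5M/n$. Let $\theta_i=(2i-1)/n$ and
\[
\psi_i(x)=iv_i(x)-(i-1)v_{i-1}(x)=\mu\big((2+\theta_i)y-y^2/2\big).
\]
Every outcome satisfies $\sum_i\psi_i(x_i)\le\Psi:=\mu(2n+\sum_i\theta_i^2/2)$. Equality holds at $x_i^*=\theta_i/n$, and these amounts sum to $1$. Since agent $i-1$ does not envy agent $i$,
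\begin{equation}\label{eq:chain}
i\,u_i(L)-(i-1)u_{i-1}(L)\le a_i+i\,b_{ii}+\E\psi_i(x_i),
\end{equation}
where terms with coefficient $i-1=0$ are omitted. Summing over $i$ gives $u_n(L)\le u^0+\tau\delta M$, with $u^0=(3M+\Psi)/n$.

\emph{A better lottery.} Give each agent $i$ the amount $x_i^*$ of the new good and her standard request. Define the targets by $\sum_it_i=3M$ and
\[
t_{j+1}+v_j(x^*_{j+1})=t_j+v_j(x_j^*)+\beta_j\qquad(1\le j<n).
\]
Consecutive targets differ by at most $2\Delta+6\mu/n$. So any two differ by at most $2\delta M+6\mu\le M/n$, and all are at least $2M/n$. Lemma~\ref{lem:pack} gives a lottery $L'$ with these targets.

To check that $L'$ is EF, let $h_i(j)=t_j+v_i(x_j^*)$, so that $u_i(L')=h_i(i)+\beta_i$. We have
\[
h_i(j+1)-h_i(j)=\beta_j+(i-j)\omega,\qquad\text{where }\omega=2\mu/n^2\ge4\Delta.
\]
Since $0\le\beta_j\le2\Delta$ for all $j$, it follows that $h_i(i+1)=h_i(i)+\beta_i$ and that $h_i(j)\le h_i(i)$ for $j\ne i+1$. The bonus of agent $i$ for any bundle is at most $\beta_i$. Her bonus for bundle $i+1$ is zero, because one of $i$ and $i+1$ is passive. Hence $L'$ is EF, and~\eqref{eq:chain} holds for $L'$ with equality.

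At least $2\sigma n$ agents are rich, and their indices sum to at least $2\sigma^2n^2$. Therefore
\[
u_n(L')=u^0+\frac1n\sum_ii\beta_i\ge u^0+8\tau\delta M\ge u_n(L)+7\tau\delta M>(1+\epsilon)u_n(L),
\]
where the last step uses $\epsilon u_n(L)\le5\tau\delta M$. So $L$ is not $(w,\epsilon)$-optimal, and more than $c_0nM\ln n/\delta=\Omega(n^2m\log n/\epsilon)$ queries are needed.
\end{proof}

For constant $\kappa\ge2$ and in the range of Theorem~\ref{thm:welfarelower}, approximating a \emph{prescribed} point of the EF Pareto frontier thus takes a factor $\Theta(n)$ more queries than approximating \emph{some} point of it.

Several questions remain. Do $O(nm\log n/\epsilon)$ queries suffice for exact envy-freeness and $\epsilon$-Pareto optimality without regularity? Can the guarantee of Theorem~\ref{thm:pareto} be achieved in time polynomial in $n$? Our lower bounds use a separate money good, so the case $m=1$ is also open.

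\section{Conclusion}
With at least two goods and small $\epsilon$, finding an EF and $\epsilon$-Pareto optimal lottery takes $\Theta(m/\epsilon)$ queries for any fixed number of agents, with no Lipschitz assumption. For general $n$, it takes $\Theta(nm\log n/\epsilon)$ queries for $\kappa$-regular valuations with constant $\kappa\ge2$. For $m\ge3$ and $\epsilon\le\epsilon_0/n$, approximating weighted welfare over EF lotteries takes $\Theta(n^2m\log n/\epsilon)$ queries, and a polynomial-time algorithm attains this bound.

\begin{thebibliography}{99}\small
\bibitem{AHLZ} H. Aziz, Z. He, X. Lu, and K. Zhou. Fair allocation of divisible goods under non-linear valuations. arXiv:2607.15613, 2026. Preliminary version in \emph{AAMAS}, 2025.
\bibitem{BN} S. Br\^anzei and N. Nisan. The query complexity of cake cutting. In \emph{NeurIPS}, 2022.
\bibitem{BDNSV} J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki, and A. Vetta. One dollar each eliminates envy. In \emph{EC}, 2020.
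\bibitem{CGPS} I. Caragiannis, V. Gkatzelis, A. Psomas, and D. Schoepflin. Beyond cake cutting: Allocating homogeneous divisible goods. arXiv:2201.04662, 2022.
\bibitem{CHR} I. Caragiannis, K. A. Hansen, and N. Rathi. On the complexity of Pareto-optimal and envy-free lotteries. arXiv:2307.12605, 2023.
\bibitem{CLPP} Y. J. Cohler, J. K. Lai, D. C. Parkes, and A. D. Procaccia. Optimal envy-free cake cutting. In \emph{AAAI}, 2011.
\bibitem{CT} R. Cole and Y. Tao. On the existence of Pareto efficient and envy-free allocations. \emph{Journal of Economic Theory}, 2021. Theorem numbering follows arXiv:1906.07257.
\bibitem{CFPS} V. Conitzer, Z. Feng, D. C. Parkes, and E. Sodomka. Welfare-preserving $\varepsilon$-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579, 2020.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
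\bibitem{HS} D. Halpern and N. Shah. Fair division with subsidy. In \emph{SAGT}, 2019.
\bibitem{Jansen} K. Jansen. Approximate strong separation with application in fractional graph coloring and preemptive scheduling. \emph{Theoretical Computer Science}, 2003.
\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, 1982.
\bibitem{Lawler} E. L. Lawler. Fast approximation algorithms for knapsack problems. \emph{Mathematics of Operations Research}, 1979.
\bibitem{MR} M. Mussa and S. Rosen. Monopoly and product quality. \emph{Journal of Economic Theory}, 1978.
\bibitem{RW} J. Robertson and W. Webb. \emph{Cake-Cutting Algorithms: Be Fair If You Can}. A K Peters, 1998.
\bibitem{ST} D. B. Shmoys and \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 1993.
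\end{thebibliography}
\end{document}
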